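# Hölder exponents of Levitin–Polyak well-posedness for convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we compare the rates at which the three types of Levitin–Polyak minimizing sequences of Huang and Yang approach the weakly efficient set. We treat convex problems whose objective is locally Lipschitz and takes values in a Banach space of dimension at least two, ordered by a closed normal cone $C$ with nonempty interior. Each type has a Hölder exponent $\gamma_i\in[1,\infty]$. We show that a triple of exponents occurs for some well-posed problem of this class if and only if $\gamma_1\le\gamma_2\le\gamma_3$ and $\gamma_2\le\kappa(C)\gamma_1$, where $\kappa(C)$ is the power type of uniform convexity of the cone. The number $\kappa(C)$ is $1$ for two objectives, $2$ for Lorentz cones of dimension at least three, and $\infty$ for the Pareto order on three or more objectives. Finally, for a compact set constraint and under a linear error bound, we identify $\gamma_3$ as the exact exponent of a class of penalty methods.

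**Keywords** Convex vector optimization · Levitin–Polyak well-posedness · Hölder error bound · Uniformly convex cone · Penalty methods

## 1 Introduction

Well-posedness in the sense of Tykhonov [15] asks that minimizing sequences approach the solution. Levitin and Polyak [8] also admitted sequences that are feasible only in the limit. A vector problem has several natural kinds of minimizing sequence, and the resulting notions have been studied and compared in, e.g., [2, 7, 11].

Huang and Yang [6] introduced three types of Levitin–Polyak (LP) well-posedness. For finite dimensional convex problems with the Pareto order, they proved that each type is equivalent to nonemptiness and compactness of the weakly efficient set ([6], Remark 2). We ask what remains of this equivalence when rates of convergence are taken into account. The answer is determined by one geometric invariant of the ordering cone.

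Let $X$ and $Z$ be normed spaces and $Y$ a real Banach space with $\dim Y\ge2$. Let $Y$ be ordered by a closed convex cone $C$, and fix $e\in\operatorname{int}C$. We suppose throughout that $C$ is normal, which in finite dimensions means that it is pointed. Consider the problem

$$\text{(VP)}\qquad \inf f(x)\quad\text{s.t. } x\in X_1,\ g(x)\in K,$$

where $f:X\to Y$ and $g:X\to Z$ are continuous. Its feasible set $X_0$ is assumed nonempty. We call (VP) *convex* if the following holds.

**Assumption 1.1** $X_1\subset X$ is closed and convex, $K\subset Z$ is a closed convex cone, $g$ is $K$-concave on $X_1$, and $f$ is locally Lipschitz and $C$-convex on $X_1$.

Let $V$ be the set of *infimal points*, that is, of those $v\in\operatorname{cl}f(X_0)$ for which $f(x)-v\notin-\operatorname{int}C$ for all $x\in X_0$. The set of weakly efficient solutions is $X^*=\{x\in X_0:f(x)\in V\}$. We write $d_A$ for the distance to a set $A$, and $M$ for positive constants whose value may change. Put

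$$\xi(y)=\min\{t:y\le_C te\},\qquad \tau(y)=-\xi(-y)=\max\{t:te\le_C y\}.$$

The function $\tau$ is monotone, superadditive and positively homogeneous, and $\tau(y+te)=\tau(y)+t$. Moreover, $C=\{\tau\ge0\}$ and $\operatorname{int}C=\{\tau>0\}$. Since $C$ is normal, we may and do give $Y$ the equivalent norm

$$\|y\|=\max\{\xi(y),\xi(-y)\}.$$

This norm is monotone on $C$, $\|e\|=1$, and $\xi$ and $\tau$ are $1$-Lipschitz.

For $\epsilon>0$, the three sets of approximate solutions of [6] are

$$\begin{aligned}
T_1(\epsilon)&=\{x\in X_1: d_{X_0}(x)\le\epsilon,\ d_V(f(x))\le\epsilon\},\\
T_2(\epsilon)&=\{x\in X_1: d_{X_0}(x)\le\epsilon,\ f(x)\le_C v+\epsilon e\text{ for some }v\in V\},\\
T_3(\epsilon)&=\{x\in X_1: d_{X_0}(x)\le\epsilon,\ \inf\nolimits_{v\in V}\xi(v-f(x))\ge-\epsilon\}.
\end{aligned}$$

Let $h_i(\epsilon)=\sup\{d_{X^*}(x):x\in T_i(\epsilon)\}$. By ([6], Remark 1 and Proposition 2.1), part (1) of the next definition is equivalent to the original one.

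**Definition 1.1**

(1) (VP) is *type I* (resp. *II*, *III*) *LP well-posed* if $X^*$ is nonempty and compact and $h_1(\epsilon)$ (resp. $h_2(\epsilon)$, $h_3(\epsilon)$) tends to $0$ as $\epsilon\to0$.

(2) The *exponents* of (VP) are
$$\gamma_i=\inf\{\gamma\ge1:h_i(\epsilon)=O(\epsilon^{1/\gamma})\text{ as }\epsilon\to0\},\qquad i=1,2,3,$$
where $\inf\emptyset=\infty$.

**Definition 1.2** For $\epsilon\ge0$, let
$$\omega(\epsilon)=\sup\{\|a-a'\|:a,a'\in C,\ \|a\|=\|a'\|\le1,\ \tau(a+a')\le\epsilon\}.$$

(1) $C$ is *strictly convex* if $a+a'\in\operatorname{int}C$ whenever $a,a'\in C$ are linearly independent.

(2) $C$ is *uniformly convex* if $\omega(\epsilon)\to0$ as $\epsilon\to0$.

(3) The *power type* of $C$ is $\kappa(C)=\inf\{q\ge1:\omega(\epsilon)=O(\epsilon^{1/q})\}$.

**Remark 1**

(1) Clearly $T_1(\epsilon)\subset T_2(2\epsilon)$. Also $T_2(\epsilon)\subset T_3(\epsilon)$, because $\xi(v'-v)\ge0$ for $v,v'\in V$. Hence $\gamma_1\le\gamma_2\le\gamma_3$.

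(2) The function $\omega$ is bounded and nondecreasing, and $\omega(1)>0$. Scaling $a$ and $a'$ gives $\omega(t\epsilon)\le t\omega(\epsilon)$ for $t\ge1$. In particular, $\omega(\epsilon)\ge\omega(1)\epsilon$ for $\epsilon\le1$.

Our main result, Theorem 3.1, says that the exponents of type I LP well-posed convex problems satisfy exactly one further relation,

$$\gamma_2\le\kappa(C)\,\gamma_1.$$

The inequality comes from a pointwise estimate that needs neither compactness nor well-posedness (Theorem 2.1). That there is no other relation is proved for every cone $C$ as above.

The closest quantitative work concerns weak sharp minima and merit functions. Growth conditions for vector functions were studied in [1], weak sharp minima of linear problems in [3], and explicit Hölder exponents for polynomial problems in [12]. Error bounds for merit functions, which are close to the residual in $T_3$, are given in [4, 9, 14]. These papers establish or characterize particular error bounds. To our knowledge, the relations among the rates of the three types have not been determined before. The continuation step in the proof of Theorem 2.1 adapts the classical argument for connectedness of weakly efficient sets [10, 16], with uniform convexity of the cone taking the place of compactness.

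Section 2 contains the comparison of types I and II. In Sect. 3, we construct problems with prescribed exponents and complete the classification. Section 4 deals with the penalty methods of [6].

## 2 Relations between type I and type II LP well-posedness

We begin with the geometry of the cone.

**Lemma 2.1**

(1) *If $C$ is uniformly convex, there is a continuous linear functional $\ell$ with*
$$\ell(y)\ge\|y\|,\quad\forall y\in C.\tag{1}$$

(2) *Let $\ell$ satisfy* (1) *and let $R>0$. If $a,a'\in C$ and $\ell(a)=\ell(a')\le R$, then*
$$\|a-a'\|\le(1+\|\ell\|)\,R\,\omega\big(\tau(a+a')/R\big).\tag{2}$$

(3) *Let $\ell$ satisfy* (1) *and let $q\ge1$. Then $\omega(\epsilon)=O(\epsilon^{1/q})$ if and only if, for some $M$,*
$$\|a-a'\|^q\le M\tau(a+a')\quad\text{whenever }a,a'\in C,\ \ell(a)=\ell(a')=1.\tag{3}$$

*Proof* (1) A plane through $0$ and $e$ contains two distinct unit vectors $c_1,c_2\in\partial C$. Choose continuous linear functionals $\lambda_i$, nonnegative on $C$, with $\lambda_i(c_i)=0$ and $\lambda_i(e)=1$. Then $\tau\le\lambda_i$. For a unit vector $y\in C$, put $\epsilon=\lambda_1(y)+\lambda_2(y)$. We have $\tau(c_i+y)\le\epsilon$, so $\|c_1-c_2\|\le2\omega(\epsilon)$. Thus $\epsilon$ is bounded away from $0$, and a multiple of $\lambda_1+\lambda_2$ satisfies (1).

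(2) We may assume $0<\|a\|\le\|a'\|$. Put $a''=(\|a\|/\|a'\|)a'$. Then $a''\le_Ca'$, so $\|a-a''\|\le R\omega(\tau(a+a')/R)$. Moreover,
$$\|a'-a''\|\le\ell(a'-a'')=\ell(a-a'')\le\|\ell\|\,\|a-a''\|.$$

(3) Necessity follows from (2), since $\omega$ is bounded. Conversely, let $a,a'\in C$ have norm $\rho\in(0,1]$, and put $a_1=a/\ell(a)$, $a_1'=a'/\ell(a')$. Then $\tau(a_1+a_1')\le\tau(a+a')/\rho$. Since $\|a_1\|\ge1/\|\ell\|$, we also have $\|a-a'\|\le2\rho\|\ell\|\,\|a_1-a_1'\|$. Now (3) gives $\|a-a'\|^q\le M\rho^{q-1}\tau(a+a')$. □

A change of $e$ alters the norm, and the values of $\tau$ on $C$, by bounded factors. Lemma 2.1 therefore shows that $\kappa(C)$ does not depend on $e$.

Recall that a Banach space $E$ has *modulus of convexity of power type $q$* if $\|u-u'\|^q\le M(1-\|u+u'\|/2)$ on its unit ball.

**Proposition 2.1**

(1) *If $Y=\mathbb R\times E$ and $C=\{(t,u):t\ge\|u\|_E\}$, then $\kappa(C)$ is the infimum of those $q\ge1$ for which $E$ has modulus of convexity of power type $q$.*

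(2) *$\kappa(C)=1$ if $\dim Y=2$, and $\kappa(C)\ge2$ if $\dim Y\ge3$.*

(3) *If $C$ is not strictly convex, then $\kappa(C)=\infty$.*

*Proof* (1) Take $e=(1,0)$ and $\ell(t,u)=2t$. Then $\tau(t,u)=t-\|u\|_E$, and (3) is the stated condition on $E$.

(2) The first claim is part (1) with $E=\mathbb R$. For the second, we may assume that $C$ is uniformly convex. A three dimensional subspace containing $e$ meets $C\cap\{\ell=1\}$ in a planar convex body whose relative boundary lies in $\partial C$. Divide this boundary into $N$ arcs of equal length. Along one of them the tangent turns by at most $2\pi/N$. For large $N$, its chord $[a,a']$ has length of order $1/N$, and the midpoint of the chord is within $O(N^{-2})$ of the arc. Thus $\tau(a+a')=O(N^{-2})$, and (3) forces $q\ge2$.

(3) Let $a,a'\in C$ be independent with $a+a'\in\partial C$. A functional supporting $C$ at $a+a'$ vanishes at $a$ and $a'$. Hence $\tau(a/\|a\|+a'/\|a'\|)=0$ and $\omega(0)>0$. □

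For example, if $E=L_p$ with $1<p<\infty$ and $\dim E\ge2$, then $\kappa(C)=\max\{p,2\}$ by Hanner's computation of the modulus of convexity [5]. In particular, Lorentz cones of dimension at least three have $\kappa(C)=2$. For $l\ge3$, both $\mathbb R^l_+$ and the cone of positive semidefinite $l\times l$ matrices have $\kappa(C)=\infty$.

The next theorem shows that a feasible value lying almost below an infimal point is close to some infimal point, in general a different one.

**Theorem 2.1** *Let $C$ be uniformly convex. There is a constant $M_0$, depending only on $C$ and $e$, with the following property. Suppose that $X_0$ is convex and $f$ is continuous and $C$-convex on $X_0$. If $x\in X_0$, $v\in V$, $0<\epsilon\le R$, and*
$$f(x)\le_Cv+\epsilon e,\qquad\|f(x)-v\|\le R,$$
*then*
$$d_V(f(x))\le M_0R\,\omega(\epsilon/R).\tag{4}$$

*Proof* Take $\ell$ as in (1), and note that $\|\ell\|\ge1$. The set $P=\operatorname{cl}(f(X_0)+C)$ is convex. Define
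$$m(u)=\sup_{z\in f(X_0)}\tau(u-z)=\sup_{z\in P}\tau(u-z).$$
Then $V=\{u\in\operatorname{cl}f(X_0):m(u)\le0\}$ and $m(v)=0$. Hence $m$ is finite, monotone and $1$-Lipschitz.

First, let $m(u)=0$, and let $z,z'\in P$ satisfy $z,z'\le_Cu+\eta e$ and $\ell(z)=\ell(z')$. The vectors $a=u+\eta e-z$ and $a'=u+\eta e-z'$ lie in $C$, and
$$\tau(a+a')=2\tau\big(u-\tfrac12(z+z')\big)+2\eta\le2\eta.$$
By (2), for every positive $R'\ge\ell(u+\eta e-z)$,
$$\|z-z'\|\le(1+\|\ell\|)R'\omega(2\eta/R').\tag{5}$$

Put $y=f(x)$. If $y\in V$, there is nothing to prove. If $\ell(v)\le\ell(y)$, then (1) gives $\|v+\epsilon e-y\|\le\epsilon\ell(e)$, and (4) follows from Remark 1(2). So assume that $m(y)>0$ and $\ell(v)>\ell(y)$. We shall find $z\in V$ with
$$z\le_Cv+\epsilon e,\qquad \ell(z)=\ell(y).\tag{6}$$

For $s\in[0,1]$, let
$$y_s=(1-s)y+s(v+\epsilon e),\qquad u_s=y_s-m(y_s)e.$$
Since $y\le_Cy_s\le_Cv+\epsilon e$, we have $m(y_s)\ge0$ and $u_s\le_Cv+\epsilon e$. The path $u_s$ is continuous, $m(u_s)=0$, $u_0=y-m(y)e$ and $u_1=v$. For $\eta>0$, the set
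$$D(s,\eta)=\{z\in f(X_0):z\le_Cu_s+\eta e\}$$
is nonempty because $m(u_s)=0$. It is connected, being a continuous image of a convex set.

Let $U_-$ be the set of those $s$ for which $\ell<\ell(y)$ throughout $D(s,\eta)$ for some $\eta>0$. Define $U_+$ in the same way with $\ell>\ell(y)$. These sets are disjoint. They are open in $[0,1]$, since $D(s',\eta/2)\subset D(s,\eta)$ for $s'$ near $s$. Taking $\eta<m(y)$ shows that $0\in U_-$. On the other hand, $1\notin U_-$, because every $D(1,\eta)$ contains points arbitrarily close to $v$. As $[0,1]$ is connected, some $s$ lies outside $U_-\cup U_+$.

Fix this $s$. By connectedness, each $D(s,\eta)$ contains a point $z_\eta$ with $\ell(z_\eta)=\ell(y)$. For $0<\eta'\le\eta\le1$, apply (5) to $z_\eta$ and $z_{\eta'}$, with $u=u_s$ and a fixed large $R'$. Uniform convexity shows that $(z_\eta)$ is Cauchy as $\eta\to0$. Its limit $z$ lies in $\operatorname{cl}f(X_0)$ and satisfies $z\le_Cu_s$. Thus $m(z)\le0$, so $z\in V$, and (6) holds.

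Finally, apply (5) to $y$ and $z$, with $u=v$, $\eta=\epsilon$ and $R'=2\|\ell\|R$. This gives
$$\|y-z\|\le2\|\ell\|(1+\|\ell\|)R\,\omega(\epsilon/R).\qquad\square$$

**Theorem 2.2** *Let Assumption* 1.1 *hold and let* (VP) *be type I LP well-posed. If $C$ is uniformly convex, then there is $M$ such that*
$$T_2(\epsilon)\subset T_1(M\omega(\epsilon))\quad\text{for all small }\epsilon>0,\tag{7}$$
*and* (VP) *is type II LP well-posed. For every $C$, we have $\gamma_2\le\kappa(C)\gamma_1$.*

*Proof* If $C$ is not uniformly convex, then $\kappa(C)=\infty$ and there is nothing to prove. Otherwise, all the assertions follow from (7).

Type I well-posedness implies $V=f(X^*)$. Since $X^*$ is compact, there is $\rho>0$ such that $f$ is bounded and $L$-Lipschitz on $\{x\in X_1:d_{X^*}(x)\le2\rho\}$.

Let $\epsilon$ be small, $x\in T_2(\epsilon)$ and $d_{X^*}(x)\le\rho$. Choose $\bar x\in X_0$ with $\|x-\bar x\|\le2\epsilon$. Then $f(\bar x)\le_Cv+(1+2L)\epsilon e$ for some $v\in V$. Theorem 2.1, with a fixed $R\ge1$, and Remark 1(2) give $x\in T_1(M\omega(\epsilon))$. For small $\epsilon$, type I well-posedness then yields $d_{X^*}(x)<\rho$. So no point of $T_2(\epsilon)$ is at distance exactly $\rho$ from $X^*$.

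Now let $x\in T_2(\epsilon)$ be arbitrary, with $f(x)\le_Cf(x^*)+\epsilon e$ and $x^*\in X^*$. By convexity, the segment $[x^*,x]$ lies in $T_2(\epsilon)$. Hence $d_{X^*}(x)<\rho$, and the preceding paragraph applies. □

**Example 2.1** Let $C=\{y\in\mathbb R^3:y_1,y_3\ge0,\ y_1y_3\ge y_2^2\}$, a Lorentz cone, and let $e=(1,0,1)$. Minimize $f(y)=y$ on
$$X_1=X_0=\{y:0\le y_1,y_3\le1,\ y_1y_3\ge2y_2^2\}.$$
Then $X^*=V$ consists of the unit segments of the first and third axes, and $\gamma_1=1$. For small $t>0$, the feasible point $(1/2,t,4t^2)$ is at distance of order $t$ from $X^*$ and lies below $(1,0,0)+6t^2e$. Thus $\gamma_2=2$, and the bound of Theorem 2.2 is attained.

**Remark 2**

(1) Convexity cannot be dropped. Let $C=\mathbb R^2_+$, $f(y)=y$ and $X_1=X_0=\{(0,1)\}\cup\{(t^b,t):0\le t\le1/2\}$, where $b>1$. Then $V=\{(0,0),(0,1)\}$, $\gamma_1=1$ and $\gamma_2\ge b$.

(2) The generalized notions of [6] use $d_K(g(x))$ in place of $d_{X_0}(x)$. If $g$ is Lipschitz on $X_1$ and
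$$d_{X_0}(x)\le c\,d_K(g(x)),\quad\forall x\in X_1,\tag{8}$$
for some $c>0$, then the two residuals are comparable and the generalized exponents equal the ordinary ones. Without (8), Theorem 2.2 has no generalized analogue. For $X_1=[-1,1]$, $f(x)=xe$, $g(x)=-|x|^b$ and $K=\mathbb R_+$, the generalized exponents of types I and II are $1$ and $b$.

## 3 Characterization of the possible exponents

In this section, we construct problems in $X=Y\times\mathbb R$, normed by $\|y\|+|w|$. For $t\ge0$, put
$$\psi_q(t)=t^q\quad(1\le q<\infty),\qquad\psi_\infty(t)=\int_0^t\exp(-1/s)\,ds.$$
These functions are convex, increasing and unbounded, and vanish only at $0$. As $t\to0$, $\psi_\infty(t)=o(t^q)$ for every finite $q$.

**Definition 3.1** Let $1\le\alpha\le\beta\le\infty$. A compact convex set $A\subset C\times\mathbb R_+$ containing the origin is an *$(\alpha,\beta)$-model* if the following hold.

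(A1) $\{(y,w)\in A:\tau(y)=0\}=W\times\{0\}$ for some set $W\ne\{0\}$.

(A2) For each real $\alpha'>\alpha$, there is $M$ with $w\le Md_W(y)^{1/\alpha'}$ on $A$.

(A3) For each real $\beta'>\beta$, there is $M$ with $w+d_W(y)\le M\tau(y)^{1/\beta'}$ on $A$.

(A4) There are $(y_n,w_n)\in A$, $z_n\in W$ and $\eta_n>0$, all tending to $0$, with $w_n>0$ and $y_n\le_Cz_n+\eta_ne$, such that
$$d_W(y_n)=O(w_n^{\alpha'})\ \text{ for all }\alpha'<\alpha,\qquad\eta_n=O(w_n^{\beta'})\ \text{ for all }\beta'<\beta.$$

**Lemma 3.1** *An $(\alpha,\beta)$-model exists if $\alpha=\beta$, and also if $C$ is not strictly convex.*

*Proof* If $\alpha=\beta$, take $0\ne c\in\partial C$ and
$$A=\{(sc+te,w):s,t\in[0,1],\ w\ge0,\ \psi_\alpha(w)\le t\}.$$
Here $W$ is the segment $[0,c]$ and $\tau(y)=d_W(y)=t$, which gives (A1)–(A3). For (A4), take $s=0$, $t=\psi_\alpha(w)$ and $z_n=0$, and let $w\to0$.

Now let $\alpha<\beta$ and $b=\beta/\alpha$. Let $a,a'\in C$ be independent with $a+a'\in\partial C$. A supporting functional vanishes at both $a$ and $a'$. Hence they generate a cone contained in $\partial C$, and $a+a'$, $a$, $e$ are independent. Put
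$$A=\{(s(a+a')+ua+te,\ w):s,u,t\in[0,1],\ w\ge0,\ w^\alpha\le u,\ \psi_b(u)\le t\}.$$
Then $W=[0,a+a']$, $\tau(y)=t$, and $u/M\le d_W(y)\le\|a\|u+t$. This gives (A1)–(A3). For (A4), take $s=0$, $u=w^\alpha$ and $t=\psi_b(u)$, and note that $y\le_Cu(a+a')+te$. □

For a strictly convex cone, the flatness measured by $\kappa(C)$ need not occur along any single boundary ray. We therefore use a sequence of nearly flat pieces, at scales so different that they hardly interact.

**Lemma 3.2** *Let $C$ be strictly convex and $1<b\le\kappa(C)$. There exist $v_n\in\partial C$, $p_n\in C$ and numbers*
$$1<b_n<b,\quad b_n\to b,\qquad0<r_n\le2^{-n},\qquad0<\delta_n\le r_n^n,$$
*such that $\|v_n\|\le3$, $1/5\le\|p_n\|\le3$, and*
$$\|p_n-v_n/2\|\le\delta_n,\qquad d_{\mathbb Rv_n}(p_n)\ge\delta_n/5,\tag{9}$$
$$\delta_n^{b_n}e\le_Cp_n\le_Cv_n+3\delta_n^{b_n}e.\tag{10}$$
*Moreover, if $\Gamma_n$ is the convex cone generated by $v_n$ and $p_n$, then*
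$$\tau(y+y')\ge r_n^{1/n}\min\{\|y\|,\|y'\|\},\quad\forall y\in\Gamma_m,\ y'\in\Gamma_n,\ m<n.\tag{11}$$

*Proof* We first build a sequence indexed by $k$ and then extract a subsequence.

*Step 1.* Choose $b_k\in(1,b)$ increasing to $b$. As $b_k<\kappa(C)$, there are distinct $a_k,a_k'\in C$ of equal norm at most $1$ with
$$\tau(a_k+a_k')\le\big(\|a_k-a_k'\|/k\big)^{b_k}.\tag{12}$$
Normalization preserves (12), so we take $a_k,a_k'$ to be unit vectors. Put $\delta_k=\|a_k-a_k'\|/k$ and $\epsilon_k=\delta_k^{b_k}$. Then $\delta_k\to0$ and $\epsilon_k/\delta_k\to0$.

By Proposition 2.1, $\dim Y\ge3$. The quotient map takes $\partial C$ homeomorphically onto $Y/\mathbb Re$ and rays to rays, so finitely many rays are nowhere dense in $\partial C$. The point $a_k+a_k'-\tau(a_k+a_k')e$ lies in $\partial C$. We can therefore choose nonzero $v_k\in\partial C$, on pairwise distinct rays, with $\|v_k-a_k-a_k'\|\le2\epsilon_k$. Set
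$$p_k=\frac{a_k+a_k'}2+\frac{a_k-a_k'}{2k}+\epsilon_ke.$$
Then (10) holds, and $\|p_k-v_k/2\|\le\delta_k/2+2\epsilon_k$. Since $1\le\|a_k+a_k'\|\le2$, the norm bounds and the first inequality of (9) hold for large $k$, and also $\|v_k\|\ge1/2$.

For unit vectors $a,a'$ and real $s$, the vector $z=a-a'-s(a+a')$ satisfies $\|z\|\ge2\min\{|s|,1\}$. It follows that $\|z\|\ge\|a-a'\|/2$. Hence
$$\|p_k-(\tfrac12+s)v_k\|\ge\delta_k/4-4\epsilon_k\quad\text{for }|s|\le1.$$
For $|s|>1$, the left side is at least $\|v_k\|-\delta_k$. This proves (9) for large $k$.

*Step 2.* Write $\hat v_k=v_k/\|v_k\|$. We can arrange the following property:

(P) if $c\in\partial C$ is a unit vector and $\tau(c+\hat v_k)\to0$ along a subsequence, then $\hat v_k\to c$ along that subsequence.

Indeed, (P) is automatic unless there are $\theta>0$ and unit vectors $c_0\in\partial C$, $c_j\in C$ with $\tau(c_0+c_j)\to0$ and $\|c_j-c_0\|\ge\theta$. In that case, make the following choice in Step 1:
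$$a_k=c_0,\qquad a_k'=\frac{c_0+c_j/k}{\|c_0+c_j/k\|}.$$
For $s,t\ge0$, the norm $\|tc_0-sc_j\|$ is at least $|t-s|$ and at least $s\theta-|t-s|$, hence at least $s\theta/2$. Since $1\le\|c_0+c_j/k\|\le1+1/k$, we obtain
$$\theta/(4k)\le\|a_k-a_k'\|\le2/k.$$
Also $\tau(a_k+a_k')\le2\tau(c_0+c_j)$, so (12) holds when $j=j(k)$ is large. With this choice, $\hat v_k\to c_0$. If $\tau(c+\hat v_k)\to0$ along a subsequence, then $\tau(c+c_0)=0$, and strict convexity gives $c=c_0$. Thus (P) holds.

The $\hat v_k$ are distinct. After passing to a subsequence, we may also assume that none of them is a cluster point of $(\hat v_k)$.

*Step 3.* We claim that for each $m$ there is $\theta_m>0$ such that, for all large $k$, $\tau(y+y')\ge\theta_m$ for all unit vectors $y\in\Gamma_m$, $y'\in\Gamma_k$.

Otherwise there are unit vectors $y_j\in\Gamma_m$ and $y_j'\in\Gamma_{k_j}$ with $k_j\to\infty$ and $\tau(y_j+y_j')\to0$. Then $\tau(y_j)\to0$. Since $p_m\in\operatorname{int}C$, this forces $y_j\to\hat v_m$. By (9), $y_j'-\hat v_{k_j}\to0$. Hence $\tau(\hat v_m+\hat v_{k_j})\to0$, and (P) makes $\hat v_m$ a cluster point, a contradiction.

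Now select indices $k_1<k_2<\cdots$ recursively. Given the earlier ones, choose $r_n\in(0,2^{-n}]$ with $r_n^{1/n}\le\theta_{k_m}$ for all $m<n$. Then choose $k_n$ so large that the estimates of Step 1 hold, the claim applies to each earlier index, and $\delta_{k_n}\le r_n^n$. After relabelling, (11) follows from monotonicity and homogeneity of $\tau$. □

**Lemma 3.3** *If $C$ is strictly convex and $1\le\alpha<\beta\le\kappa(C)\alpha$, then an $(\alpha,\beta)$-model exists.*

*Proof* Apply Lemma 3.2 with $b=\beta/\alpha$, and put
$$A_n=r_n\operatorname{conv}\{(0,0),\ (v_n,0),\ (p_n,\delta_n^{1/\alpha})\},\qquad A=\Big\{\sum_{n\ge1}x_n:x_n\in A_n\Big\}.$$
The series converge uniformly, so $A$ is compact and convex. Every $(y,w)\in A_n$ satisfies $\|y\|\le3r_n$ and, by monotonicity of the norm, $w\le5\|y\|$.

Fix $\rho\in(0,1)$. The constants $M$ below may depend on $\rho$. Let $(y,w)\in A_m$ and $(y',w')\in A_n$ with $m\ne n$, and let $j=\max\{m,n\}$. The smaller of $\|y\|$ and $\|y'\|$ is at most $3r_j$ and, by (11), at most $r_j^{-1/j}\tau(y+y')$. Therefore
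$$\min\{\|y\|,\|y'\|\}\le\mu_j\,\tau(y+y')^\rho,\qquad\mu_j=3r_j^{1-\rho-1/j}.\tag{13}$$
Note that $\sum_jj\mu_j<\infty$.

Let $x=(y,w)=\sum_nx_n\in A$, where $x_n=(y_n,w_n)\in A_n$, and choose $N$ with $\|y_N\|$ maximal. For $n\ne N$, (13) gives $\|y_n\|\le\mu_{\max\{n,N\}}\tau(y)^\rho$. Summing, we obtain
$$\|x-x_N\|\le M\tau(y)^\rho,\tag{14}$$
with $M$ independent of $x$ and $N$. Write $x_N=(sv_N+tp_N,\ t\delta_N^{1/\alpha})$, where $s,t\ge0$ and $s+t\le r_N$. By (10),
$$\tau(y)\ge t\delta_N^{b_N}.\tag{15}$$

If $\tau(y)=0$, then $x=x_N$ and $t=0$. So (A1) holds with $W=\bigcup_n[0,r_nv_n]$.

By (9), $d_W(y_N)\le t\delta_N\le w_N$. If $\beta<\infty$, then (15) gives $w_N^\beta=t^\beta\delta_N^b\le\tau(y)$. Together with (14) for $\rho=1/\beta$, this proves (A3).

For (A2), we may assume that $d=d_W(y)\le1$. Choose $z\in W$ nearest to $y$, say $z\in[0,r_nv_n]$. Since $\tau(y)\le d$, (14) gives $\|y_N-z\|\le Md^\rho$. If $n=N$, then by (9),
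$$w_N^\alpha\le t\delta_N\le5\|y_N-z\|\le Md^\rho.$$
If $n\ne N$, then $\tau(y_N+z)\le\tau(2z)+\|y_N-z\|\le Md^\rho$. By (13), one of $\|y_N\|$ and $\|z\|$ is at most $Md^{\rho^2}$. Hence so is the other, with a larger $M$, and $w_N\le5\|y_N\|\le Md^{\rho^2}$. In both cases, (14) yields $w\le Md^{\rho^2/\alpha}$. As $\rho<1$ is arbitrary, (A2) follows.

For (A4), take $(y_n,w_n)=r_n(p_n,\delta_n^{1/\alpha})$, $z_n=r_nv_n$ and $\eta_n=3\delta_n^{b_n}$. Then $y_n\le_Cz_n+\eta_ne$, $d_W(y_n)\le\delta_n$ and $w_n\ge\delta_n^{1/\alpha+1/n}$. The required estimates follow from $b_n\to\beta/\alpha$. □

We can now prove the main result.

**Theorem 3.1** *Let $Y$ be a Banach space with $\dim Y\ge2$, ordered by a closed convex normal cone $C$ with nonempty interior. For $\alpha,\beta,\zeta\in[1,\infty]$, the following are equivalent:*

(1) *some type I LP well-posed problem satisfying Assumption* 1.1 *has $(\gamma_1,\gamma_2,\gamma_3)=(\alpha,\beta,\zeta)$;*

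(2) *$\alpha\le\beta\le\zeta$ and $\beta\le\kappa(C)\alpha$.*

*The problem in* (1) *can be chosen with $X=Y\times\mathbb R$ and $X_1=X_0$ compact, and LP well-posed of all three types.*

*Proof* Remark 1 and Theorem 2.2 show that (1) implies (2).

Assume (2). By Lemmas 3.1 and 3.3, there is an $(\alpha,\beta)$-model $A$. The set $W$ is compact and star-shaped about $0$. Choose $0\ne y_0\in W$ and put $R=\|y_0\|/2$. Take $X_1=A$, $g=0$, $K=\mathbb R_+$ and
$$f(y,w)=y+\psi_\zeta\big((\|y\|-R)_+\big)e.$$
Assumption 1.1 holds, and $0\in f(A)\subset C$. Consequently,
$$X^*=\{x\in A:\tau(f(x))=0\},\qquad T_3(\epsilon)=\{x\in A:\tau(f(x))\le\epsilon\}.$$
Compactness gives $h_3(\epsilon)\to0$, so the problem is LP well-posed of all three types. By (A1), $V=\{z\in W:\|z\|\le R\}$ and $X^*=V\times\{0\}$. Shrinking a nearest point of $W$ radially, we see that for $x=(y,w)\in A$,
$$w\le d_{X^*}(x)\le w+2d_W(y)+(\|y\|-R)_+.\tag{16}$$

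We first bound the exponents from above. If $x\in T_3(\epsilon)$, then $\tau(y)\le\epsilon$ and $\psi_\zeta((\|y\|-R)_+)\le\epsilon$. By (16) and (A3), $\gamma_3\le\max\{\beta,\zeta\}=\zeta$.

If $x\in T_2(\epsilon)$, then $0\le_Cy\le_Cv+\epsilon e$ for some $v\in V$. Hence $\tau(y)\le\epsilon$ and $\|y\|\le R+\epsilon$, which gives $\gamma_2\le\beta$.

If $x\in T_1(\epsilon)$, then $\|f(x)-y\|\le\tau(f(x))\le\epsilon$, so $d_V(y)\le2\epsilon$. By (16) and (A2), $\gamma_1\le\alpha$.

For the reverse inequalities, use the points of (A4). For large $n$, we have $f(y_n,w_n)=y_n$, $z_n\in V$ and $d_V(y_n)=d_W(y_n)$. The distance from $(y_n,w_n)$ to $X^*$ is at least $w_n$. Hence $\gamma_1\ge\alpha$ and $\gamma_2\ge\beta$. Finally, for $0<t\le R$, the point $((R+t)y_0/\|y_0\|,\,0)$ lies in $T_3(\psi_\zeta(t))$ and is at distance $t$ from $X^*$. Hence $\gamma_3\ge\zeta$. □

Recall that a Banach space is superreflexive if and only if it has an equivalent uniformly convex norm. By Pisier's theorem [13], it then has an equivalent norm with modulus of convexity of some finite power type.

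**Corollary 3.1** *Consider all type I LP well-posed convex problems with values in $(Y,C)$.*

(1) *The equality $\gamma_1=\gamma_2$ holds for all of them if and only if $\dim Y=2$.*

(2) *The implication $\gamma_1<\infty\Rightarrow\gamma_2<\infty$ holds for all of them if and only if $\kappa(C)<\infty$. The space $Y$ admits such a cone if and only if it is superreflexive.*

(3) *For every $C$, one of them has $\gamma_1=\gamma_2=1$ and $\gamma_3=\infty$.*

*Proof* Only the assertion about superreflexivity does not follow at once from Theorem 3.1 and Proposition 2.1. If $Y$ is superreflexive, write $Y=\mathbb R\times E$, renorm $E$ by Pisier's theorem, and use Proposition 2.1(1).

Conversely, let $\kappa(C)<\infty$ and take $\ell$ as in (1). Suppose that $u,u'\in\ker\ell$ have norm at most $1$ and $\|u+u'\|\ge2-\epsilon$. For one choice of sign, the vectors $a=e\pm u$ and $a'=e\pm u'$ of $C$ satisfy $\tau(a+a')\le\epsilon$. Inequality (2) gives $\|u-u'\|\le M\omega(\epsilon)$. Thus $\ker\ell$ is uniformly convex, and $Y$ is superreflexive. □

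## 4 Application to the convergence rate of penalty methods

For $\nu\ge1$ and $r>0$, consider the penalty function
$$F_r(x)=f(x)+r\,d_K^\nu(g(x))\,e$$
and its set of approximate weakly efficient solutions
$$S(r,\epsilon)=\{x\in X_1:\xi(F_r(z)-F_r(x))\ge-\epsilon\ \text{ for all }z\in X_1\}.$$
Subsequential convergence of such solutions was proved in ([6], Theorem 4.1). We determine the worst-case rate.

**Theorem 4.1** *Let Assumption* 1.1 *and* (8) *hold, and let $X_1$ be compact. There is $r_0>0$ such that, for any choice of $r(\epsilon)\ge r_0\epsilon^{1-\nu}$,*
$$\inf\Big\{\gamma\ge1:\sup_{x\in S(r(\epsilon),\epsilon)}d_{X^*}(x)=O(\epsilon^{1/\gamma})\Big\}=\gamma_3.$$

*Proof* Let $L\ge2$ be a Lipschitz constant of $f$ on $X_1$, and put $r_0=(2Lc)^\nu$ and $r=r(\epsilon)$. Considering separately $s\le\epsilon/(2Lc)$ and $s>\epsilon/(2Lc)$, we find
$$Lcs\le\epsilon/2+rs^\nu/2,\quad\forall s\ge0.\tag{17}$$
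For $x\in X_1$, let $\bar x$ denote a nearest point of $X_0$.

Let $x\in S(r,\epsilon)$ and $s=d_K(g(x))$. For all $z\in X_0$,
$$\xi(f(z)-f(x))\ge rs^\nu-\epsilon.\tag{18}$$
Taking $z=\bar x$ gives $rs^\nu-\epsilon\le Lcs$. By (17), $rs^\nu\le3\epsilon$ and then $Lcs\le2\epsilon$. Thus $d_{X_0}(x)\le\epsilon$, and (18) shows that $x\in T_3(\epsilon)$.

Conversely, let $x\in T_3(\epsilon')$, where $\epsilon'=\epsilon/(2+2L)$. Then $\xi(v-f(\bar x))\ge-\epsilon/2$ for all $v\in V$. Given $z\in X_1$, a minimizer of $\xi(f(\cdot)-f(\bar z))$ on $X_0$ is weakly efficient, and its value $v\in V$ satisfies $v\le_Cf(\bar z)$. By (8) and (17),
$$F_r(z)\ge_Cf(\bar z)-\tfrac\epsilon2e\ge_Cv-\tfrac\epsilon2e.$$
Hence $\bar x\in S(r,\epsilon)$. We have shown that
$$h_3(\epsilon')-\epsilon'\le\sup_{x\in S(r,\epsilon)}d_{X^*}(x)\le h_3(\epsilon),$$
and the theorem follows. □

**Remark 3** Theorem 4.1 applies to the problems constructed in Theorem 3.1. By Corollary 3.1(3), linear error bounds of types I and II therefore guarantee no Hölder rate for these penalty methods, whatever the ordering cone.
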